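\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{assum}[thm]{Assumption}
\newenvironment{proof}{\par\noindent{\bf Proof.}\quad}{\hfill\rule{.25cm}{.25cm}\par\medskip}

\newcommand{\dbE}{\mathbb{E}}
\newcommand{\dbF}{\mathbb{F}}
\newcommand{\dbL}{\mathbb{L}}
\newcommand{\dbP}{\mathbb{P}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\ha}{{\hat\alpha}}
\newcommand{\hg}{{\hat\gamma}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\sign}{sign}

\begin{document}

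\title{\bf A Short Proof of the Penalization Theorem for Stackelberg Games with a Robust Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Li, Zhang and Zhu. It concerns Stackelberg games with drift controls and bounded coefficients, in which the followers always have approximate Nash equilibria, and states that the robust leader's value is the increasing limit of the values of unconstrained zero sum problems. The original proof relies on a characterization of approximate equilibria through the nonlinear BSDEs of the followers' best responses. We replace the best response with a single greedy deviation, after which only classical stochastic calculus is needed. The argument bounds the followers' regret and the minimal penalty by constant multiples of each other's square roots, and both exponents are sharp. It also applies to the corresponding principal-agent problem.
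\end{abstract}

\noindent{\bf Keywords.} Stackelberg games, approximate Nash equilibria, penalization, policy improvement, principal-agent problems

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 91A65, 91A15, 91B43, 93E20

\section{Introduction}

A leader, Player $0$, announces a control $\alpha^0$, and $n$ followers answer with $\alpha=(\alpha^1,\cdots,\alpha^n)$. Player $i$ then receives $J_i(\ha)$, where $\ha:=(\alpha^0,\alpha)$. We call $\hg=(\gamma^0,\cdots,\gamma^n)$ an {\it $i$-deviation} of $\ha$ if $\gamma^j=\alpha^j$ for all $j\neq i$, the case $\hg=\ha$ included. The followers' regret and their set of $\e$-equilibria are
\begin{equation}\label{regret}
r(\ha):=\max_{1\le i\le n}\ \sup_{\text{$i$-deviations }\hg}\big[J_i(\hg)-J_i(\ha)\big],\qquad
\cE_\e(\alpha^0):=\big\{\alpha: r(\alpha^0,\alpha)\le\e\big\}.
\end{equation}
A robust leader guards against the worst of these responses. Following Li-Zhang-Zhu \cite{LZZ}, her value is the monotone limit
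\begin{equation}\label{leader}
V_0:=\lim_{\e\downarrow0}V_\e,\qquad V_\e:=\sup_{\alpha^0}v_\e(\alpha^0),\qquad v_\e(\alpha^0):=\inf_{\alpha\in\cE_\e(\alpha^0)}J_0(\alpha^0,\alpha).
\end{equation}
Relaxations of this kind have a long history in static models, see the survey Caruso-Lignola-Morgan \cite{CLM}, and $r$ is a variant of the gap function of Nikaid\^o-Isoda \cite{NI}.

For diffusions with controlled drift, \cite{LZZ} removes the equilibrium constraint from \eqref{leader} by means of a penalty $I(\ha,y,\beta)\ge0$ due to Feinstein-Rudloff-Zhang \cite{FRZ}. Here $y$ is a vector and $\beta$ is a process, see \eqref{I} below. The penalized value is\footnote{It is written $V_\lambda$ in \cite{LZZ}. We raise the index to distinguish it from $V_\e$.}
\begin{equation}\label{Vlambda}
V^\lambda:=\sup_{\alpha^0}\ \inf_{\alpha,y,\beta}\big[J_0(\ha)+\lambda I(\ha,y,\beta)\big],\qquad\lambda>0.
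\end{equation}
The main theorem \cite[Theorem 2.4]{LZZ} asserts that $V^\lambda\uparrow V_0$ as $\lambda\uparrow\infty$, provided that the coefficients are bounded and uniformly continuous and that $\cE_\e(\alpha^0)\ne\emptyset$ for all $\alpha^0$ and $\e>0$.

Our goal is a simpler, self-contained proof of this theorem. For bounded coefficients which are continuous in the actions, we show that
\begin{equation}\label{twosided}
r(\ha)\le C\sqrt{I_*(\ha)}\quad\mbox{and}\quad I_*(\ha)\le C\sqrt{r(\ha)},\qquad\mbox{where}\quad I_*(\ha):=\inf_{y,\beta}I(\ha,y,\beta),
\end{equation}
with $C$ independent of all the controls. Under the same nonemptiness condition, a few lines then give $V_\e\le V^\lambda\le V_0$ as soon as $\lambda\e^2$ exceeds a fixed constant. We do not address the further, partly heuristic, study of \eqref{Vlambda} through HJB equations in \cite[Sections 5 and 6]{LZZ}.

The difficulty lies in the second inequality of \eqref{twosided}. The penalty charges a Hamiltonian gap and a terminal mismatch, and one has to find $(y,\beta)$ making both small. We take $(y,\beta)$ from the martingale representation of the payoff which the follower actually receives under $\ha$. The mismatch is then exactly minus the time integral of the gap, so only the gap has to be estimated. Now let the follower deviate greedily, by nearly maximizing his Hamiltonian at this frozen $\beta$. Up to an arbitrarily small error, he gains the expected integral of the gap. That gain is at most his regret, and H\"older's inequality concludes the proof.

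Both devices are known in other contexts. The identity in Lemma \ref{lem-identity} is the usual martingale verification argument, see, e.g., Davis-Varaiya \cite{DV}, and Sannikov \cite{Sannikov} and Cvitani\'c-Possama\"i-Touzi \cite{CPT} for its forward form. The greedy deviation is one step of the policy improvement of Howard \cite{Howard}, studied for diffusions in, e.g., Kerimkulov-\v{S}i\v{s}ka-Szpruch \cite{KSS}. The expression for its gain is a version of the performance difference formula of Kakade-Langford \cite{KL}, see Zhao-Tang-Yao \cite{ZTY} for continuous time.

Let us compare our argument with the closest works. The proof in \cite{LZZ}, the only earlier one we know, imports a qualitative form of \eqref{twosided} from \cite[Theorem 4]{FRZ}. There $\beta$ comes from the nonlinear BSDE of the follower's best response problem. This route requires solving that BSDE, identifying its initial value with the follower's optimal value, and estimating its solution. Qiao-Zhang \cite[Theorem 3.3]{QZ} prove related estimates for a different functional. Like us, they evaluate the gap along the representation of the actual payoff and remove a Girsanov density by H\"older's inequality. However, they still bound the gap by linearizing the difference with the nonlinear BSDE. Our observation is that the best response problem never has to be solved, since one explicit deviation already detects the gap. Thus no existence, comparison or stability theorem for BSDEs is used, and neither is any result of \cite{FRZ,LZZ,QZ}.

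Section \ref{sect-game} contains the model and the complete proof. The remaining two sections are supplements: Section \ref{sect-PA} treats the principal-agent problem, and Section \ref{sect-eg} shows that the exponents in \eqref{twosided} are sharp.

\section{A Stackelberg game with drift controls}\label{sect-game}

Let $B$ be a standard Brownian motion on $(\Omega,\cF,\dbP)$ over a bounded interval $[0,T]$, with augmented filtration $\dbF$. Each player chooses a control in $\cA$, the set of progressively measurable processes with values in a nonempty set $A\subset\dbR$.\footnote{We keep the scalar notation of \cite{LZZ}. For vector valued $B$ and controls, the same proofs apply with inner products in place of products.} We write $\dbL^2(\dbF)$ for the progressively measurable processes in $L^2(dt\times d\dbP)$, and $\|\cdot\|_p$ for the norm of $L^p(\dbP)$. The following condition is weaker than \cite[Assumption 2.1]{LZZ}.

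\begin{assum}\label{assum}
The functions $b,f_i:[0,T]\times\dbR\times A^{n+1}\to\dbR$ and $g_i:\dbR\to\dbR$, $i=0,\cdots,n$, are Borel measurable and bounded by a constant $L>0$, and $b,f_i$ are continuous in $\hat a\in A^{n+1}$.
\end{assum}
In this section $C$ denotes a positive constant which depends only on $n,L,T$ and may change from line to line.

The game is in weak formulation, with state $X:=B$. Given $\ha\in\cA^{n+1}$, put $b^\ha_t:=b(t,X_t,\ha_t)$ and
\[
M^\ha_t:=\exp\Big(\int_0^tb^\ha_sdB_s-\frac12\int_0^t|b^\ha_s|^2ds\Big),\qquad d\dbP^\ha:=M^\ha_Td\dbP,\qquad B^\ha_t:=B_t-\int_0^tb^\ha_sds.
\]
With $\dbE^\ha$ the expectation under $\dbP^\ha$, the utilities are
\[
J_i(\ha):=\dbE^\ha[\Gamma^\ha_i],\qquad\mbox{where}\quad\Gamma^\ha_i:=g_i(X_T)+\int_0^Tf_i(t,X_t,\ha_t)dt,\quad i=0,\cdots,n.
\]
Thus $|\Gamma^\ha_i|\le K:=L(1+T)$ and $0\le r\le2K$.

Besides It\^o's formula we use three classical facts, see \cite[Theorems 3.5.1, 3.4.15, 3.3.28]{KS}. By Girsanov's theorem, $B^\ha$ is a $\dbP^\ha$-Brownian motion. By It\^o's representation theorem, every square integrable $(\dbF,\dbP)$-martingale has differential $H_tdB_t$ for some $H\in\dbL^2(\dbF)$. By the Burkholder-Davis-Gundy (BDG) inequalities, for $p>0$ and a continuous local martingale $N$ with $N_0=0$, the expectations of $\sup_{t\le T}|N_t|^{2p}$ and $\langle N\rangle_T^p$ are comparable, with constants depending only on $p$. Note also that $(M^\ha_t)^p$ is an exponential martingale times $\exp(\frac{p^2-p}2\int_0^t|b^\ha_s|^2ds)$, so that
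\begin{equation}\label{moments}
\dbE\big[(M^\ha_t)^p\big]\le\exp\big(\tfrac12|p^2-p|L^2t\big),\qquad p\in\dbR.
\end{equation}

We now recall the penalty. For $i=1,\cdots,n$, introduce the Hamiltonians
\[
F_i(t,x,\hat a,z):=f_i(t,x,\hat a)+b(t,x,\hat a)z,\qquad\ol F_i(t,x,\hat a,z):=\sup_{a'\in A}F_i\big(t,x,(\hat a^{-i},a'),z\big),
\]
where $(\hat a^{-i},a')$ is $\hat a$ with $a_i$ replaced by $a'$. Fix a dense sequence $(a^k)_{k\ge1}$ in $A$. By continuity the supremum may be taken along this sequence, and in particular $\ol F_i$ is Borel measurable. For $y\in\dbR^n$ and $\beta\in(\dbL^2(\dbF))^n$, define the gap, its integral, and the terminal mismatch by
\begin{align*}
\Delta^{\ha,i}_t&:=(\ol F_i-F_i)(t,X_t,\ha_t,\beta^i_t),\qquad D^\ha_i:=\int_0^T\Delta^{\ha,i}_tdt,\\
\zeta_i&:=y_i-\int_0^T\ol F_i(t,X_t,\ha_t,\beta^i_t)dt+\int_0^T\beta^i_tdB_t-g_i(X_T).
\end{align*}
Since $F_i$ and $\ol F_i$ are bounded by $L(1+|z|)$, we have
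\begin{equation}\label{growth}
0\le\Delta^{\ha,i}_t\le2L(1+|\beta^i_t|),\qquad D^\ha_i,\ \zeta_i\in L^2(\dbP).
\end{equation}
The penalty of \cite[(2.10)]{LZZ} is
\begin{equation}\label{I}
I(\ha,y,\beta):=\sum_{i=1}^nI_i,\qquad I_i:=\dbE\Big[\int_0^T(\Delta^{\ha,i}_t)^{3/2}dt+\zeta_i^2\Big],
\end{equation}
and the infimum in \eqref{Vlambda} runs over $\cA^n\times\dbR^n\times(\dbL^2(\dbF))^n$.

Both halves of \eqref{twosided} come from the following identity.

\begin{lem}\label{lem-identity}
Let Assumption \ref{assum} hold. For any $(\ha,y,\beta)$, $1\le i\le n$, and $i$-deviation $\hg$ of $\ha$,
\begin{gather}
\Gamma^\hg_i+D^\hg_i+\zeta_i=y_i+\int_0^T\beta^i_tdB^\hg_t,\label{pathwise}\\
J_i(\hg)-y_i=-\dbE^\hg\big[D^\hg_i+\zeta_i\big].\label{identity}
\end{gather}
\end{lem}
\begin{proof}
As $\ol F_i$ does not depend on $a_i$, the mismatch $\zeta_i$ is the same for $\hg$ as for $\ha$. Adding the definitions of the three terms on the left gives \eqref{pathwise}. By \eqref{moments} and the Cauchy-Schwarz inequality, $L^2(\dbP)\subset L^1(\dbP^\hg)$. Hence $D^\hg_i$, $\zeta_i$ and $(\int_0^T|\beta^i_t|^2dt)^{1/2}$ are $\dbP^\hg$-integrable. By BDG the stochastic integral has $\dbP^\hg$-mean zero, and \eqref{identity} follows.
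\end{proof}

\begin{prop}\label{prop-key}
Let Assumption \ref{assum} hold, let $\ha\in\cA^{n+1}$, and write $J:=(J_1,\cdots,J_n)$.

\noindent(i) For every $y\in\dbR^n$ and $\beta\in(\dbL^2(\dbF))^n$, we have $r(\ha)\le C\sqrt{I(\ha,y,\beta)}$.

\noindent(ii) There exists $\beta\in(\dbL^2(\dbF))^n$ such that $I(\ha,J(\ha),\beta)\le C\sqrt{r(\ha)}$.
\end{prop}
\begin{proof}
(i) Write $I=I(\ha,y,\beta)$, so that $\|\zeta_i\|_2\le I^{1/2}$ and $\|D^\ha_i\|_{3/2}\le T^{1/3}I^{2/3}$. Let $\hg$ be an $i$-deviation of $\ha$. By \eqref{identity}, $D^\hg_i\ge0$, H\"older's inequality, and \eqref{moments},
\begin{equation}\label{easy}
\begin{aligned}
J_i(\hg)-y_i&\le\|M^\hg_T\|_2\|\zeta_i\|_2\le CI^{1/2},\\
|J_i(\ha)-y_i|&\le\|M^\ha_T\|_3\|D^\ha_i+\zeta_i\|_{3/2}\le C(I^{1/2}+I^{2/3}).
\end{aligned}
\end{equation}
Adding these proves (i) when $I\le1$. When $I>1$, use $r\le2K$.

\medskip
(ii) Fix $i$ and let $y_i:=J_i(\ha)$. We construct $\beta^i$ such that $I_i\le C\sqrt{r(\ha)}$.

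{\bf Step 1.} {\it Represent the payoff.} Let $N_t:=\dbE^\ha[\Gamma^\ha_i|\cF_t]$, so that $N_0=y_i$, $N_T=\Gamma^\ha_i$ and $|N|\le K$. Then $M^\ha N$ is a square integrable $\dbP$-martingale, say $d(M^\ha_tN_t)=H_tdB_t$, and It\^o's formula gives
\[
dN_t=\beta^i_tdB^\ha_t,\qquad\mbox{where}\quad\beta^i:=H/M^\ha-b^\ha N.
\]
Put $Q:=1+\int_0^T|\beta^i_t|^2dt$. Since $N$ is bounded, BDG under $\dbP^\ha$ yields $\dbE^\ha[Q^8]\le C$. Hence
\begin{equation}\label{Q}
\dbE[Q^4]\le\big(\dbE^\ha[Q^8]\ \dbE[(M^\ha_T)^{-1}]\big)^{1/2}\le C.
\end{equation}
In particular $\beta^i\in\dbL^2(\dbF)$. Abbreviate $\Delta:=\Delta^{\ha,i}$ and $D:=D^\ha_i$. For $\hg=\ha$ the right side of \eqref{pathwise} equals $\Gamma^\ha_i$, and therefore $\zeta_i=-D$.

{\bf Step 2.} {\it Deviate greedily.} Given $\eta>0$, let $\gamma^i_t$ be the first $a^k$ such that
\[
F_i\big(t,X_t,(\ha^{-i}_t,a^k),\beta^i_t\big)\ge\ol F_i(t,X_t,\ha_t,\beta^i_t)-\eta/T.
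\]
Each of these countably many conditions defines a progressively measurable set, so $\gamma^i\in\cA$. The $i$-deviation $\hg:=(\ha^{-i},\gamma^i)$ satisfies $D^\hg_i\le\eta$. Since $\zeta_i=-D$, \eqref{identity} gives
\begin{equation}\label{greedy}
r(\ha)\ge J_i(\hg)-J_i(\ha)=\dbE^\hg\big[D-D^\hg_i\big]\ge\dbE\big[M^\hg_TD\big]-\eta.
\end{equation}

{\bf Step 3.} {\it Apply H\"older's inequality.} By \eqref{growth}, $\int_0^T\Delta_t^2dt\le CQ$. The Cauchy-Schwarz inequality then gives $\int_0^T\Delta_t^{3/2}dt\le C\sqrt{DQ}$ and $D\le C\sqrt Q$, whence $D^2\le CQ^{3/4}\sqrt D$. As $Q\ge1$,
\begin{align*}
I_i=\dbE\Big[\int_0^T\Delta_t^{3/2}dt+D^2\Big]&\le C\,\dbE\big[Q\sqrt D\big]\\
&\le C\,\|Q\|_4\ \big\|(M^\hg_T)^{-1/2}\big\|_4\ \big(\dbE[M^\hg_TD]\big)^{1/2}\le C\sqrt{r(\ha)+\eta},
\end{align*}
by \eqref{Q}, \eqref{moments} and \eqref{greedy}. Neither $\beta^i$ nor $C$ depends on $\eta$, so we may let $\eta\downarrow0$.
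\end{proof}

We can now prove \cite[Theorem 2.4]{LZZ}, in a quantitative form.

\begin{thm}\label{thm-main}
Let Assumption \ref{assum} hold, and suppose $\cE_\e(\alpha^0)\neq\emptyset$ for all $\alpha^0\in\cA$ and $\e>0$. There is a constant $C_0$, depending only on $n,L,T$, such that for $\lambda,\e>0$,
\[
V_\e\le V^\lambda\le V_0\qquad\mbox{whenever}\quad\lambda\e^2\ge C_0.
\]
In particular, $V^\lambda\uparrow V_0$ as $\lambda\uparrow\infty$.
\end{thm}
\begin{proof}
Let $C$ be the constant of Proposition \ref{prop-key}, and set $C_0:=2KC^2$.

{\bf Step 1.} Let $\delta>0$. In \eqref{Vlambda}, restrict $\alpha$ to $\cE_\delta(\alpha^0)$ and take $(y,\beta)$ from Proposition \ref{prop-key} (ii). This gives $V^\lambda\le V_\delta+C\lambda\sqrt\delta$. Letting $\delta\downarrow0$, we get $V^\lambda\le V_0$.

{\bf Step 2.} Let $\lambda\e^2\ge C_0$. We claim that $J_0(\ha)+\lambda I(\ha,y,\beta)\ge v_\e(\alpha^0)$ for all $(\ha,y,\beta)$. If $\alpha\in\cE_\e(\alpha^0)$, this holds because $I\ge0$. Otherwise $I\ge\e^2/C^2$ by Proposition \ref{prop-key} (i), so the left side is at least $-K+2K=K$, while $v_\e(\alpha^0)\le K$ because $\cE_\e(\alpha^0)\ne\emptyset$. This proves the claim, and hence $V^\lambda\ge V_\e$.

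Finally, $V^\lambda$ is nondecreasing in $\lambda$ and $V_\e\to V_0$ as $\e\downarrow0$, so $V^\lambda\uparrow V_0$.
\end{proof}

\begin{rem}
The nonemptiness condition can be dropped from the convergence statement if we set $\inf\emptyset:=+\infty$ and allow $V_0=+\infty$. Indeed, Step 1 is unchanged, and the two cases of Step 2 give $V^\lambda\ge\min(V_\e,\ \lambda\e^2/C^2-K)$ for all $\lambda,\e>0$.
\end{rem}

\section{A principal-agent problem with a robust principal}\label{sect-PA}

In \cite[Section 4]{LZZ} the leader also chooses payments $\xi\in(L^2(\cF_T))^n$. The terminal rewards become $g_i(\xi_i)$ for $i\ge1$ and $g_0(X_T-\sum_{j=1}^n\xi_j)$ for the leader. We make this substitution in $\Gamma^\ha_i$ and $\zeta_i$, so that $J_i$, $r$ and $I$ depend on $\xi$. Given reservation utilities $R\in\dbR^n$, set
\[
r_R:=\max\big(r,\ (R_1-J_1)^+,\cdots,(R_n-J_n)^+\big),\qquad I_R:=I+\sum_{i=1}^n\big((R_i-y_i)^+\big)^2,
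\]
and $\cE_\e(\xi,\alpha^0,R):=\{\alpha\in\cA^n:r_R\le\e\}$. Define $V_\e(R)$, $V_0(R)$ and $V^\lambda(R)$ as in \eqref{leader} and \eqref{Vlambda}, with this set, the penalty $I_R$, and suprema over $(\xi,\alpha^0)$. The next result contains \cite[Theorem 4.3]{LZZ}.

\begin{thm}
Let Assumption \ref{assum} hold, and suppose $\cE_\e(\xi,\alpha^0,R)\ne\emptyset$ for all $\xi$, $\alpha^0$ and $\e>0$. There is a constant $C_R$, depending only on $n,L,T,R$, such that $V_\e(R)\le V^\lambda(R)\le V_0(R)$ whenever $\lambda\e^2\ge C_R$. In particular, $V^\lambda(R)\uparrow V_0(R)$ as $\lambda\uparrow\infty$.
\end{thm}
\begin{proof}
Section \ref{sect-game} used only that the terminal rewards are $\cF_T$-measurable, bounded by $L$, and unchanged when a follower deviates. Its estimates therefore hold uniformly in $\xi$. Allow $C$ to depend on $R$. Since $(R_i-J_i)^+\le(R_i-y_i)^++|J_i-y_i|$, \eqref{easy} gives $r_R\le C\sqrt{I_R}$ when $I_R\le1$. The same holds when $I_R>1$, because $r_R\le2K+|R|$. Conversely, for $y=J$ and the $\beta$ of Proposition \ref{prop-key} (ii), we have $I_R\le C\sqrt r+nr_R^2\le C\sqrt{r_R}$. The proof of Theorem \ref{thm-main} needs only these two inequalities, the nonemptiness condition, and $|J_0|\le K$, so it applies with $(\xi,\alpha^0)$ in place of $\alpha^0$.
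\end{proof}

\section{An example}\label{sect-eg}

We finally check that the greedy deviation loses nothing at the level of exponents.

\begin{eg}
Take $T=2$, $A=[-1,1]$, $b=a_1$, $f_1=a_0$, and let all other coefficients vanish. Then neither inequality in \eqref{twosided} holds uniformly in $\ha$ if the square root is replaced with a power larger than $1/2$.
\end{eg}
\begin{proof}
For $\delta,h\in(0,1]$, let $\alpha\equiv0$ and $\alpha^0_t:=\delta\sign(B_h){\bf 1}_{[1,2]}(t)$. Then $\dbP^\ha=\dbP$, $J_1(\ha)=0$, $\Delta^{\ha,1}=|\beta^1|$, and $\Gamma^\hg_1=\delta\sign(B_h)$ for every $1$-deviation $\hg$. The other followers have no regret. Below, $c$ denotes positive constants independent of $\delta$ and $h$.

First let $h=1$. Then $I_*(\ha)\le I(\ha,0,0)=\delta^2$, while the deviation $\gamma^1\equiv1$ shows that $r(\ha)\ge\delta\,\dbE[\sign(B_1+1)]=c\delta$. Letting $\delta\downarrow0$ settles the first inequality.

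Next let $\delta=1$. By \eqref{moments} with $L=1$, every $1$-deviation satisfies
\[
J_1(\hg)=\dbE\big[(M^\hg_h-1)\sign(B_h)\big]\le(e^h-1)^{1/2},\qquad\mbox{so that}\quad r(\ha)\le2h^{1/2}.
\]
For arbitrary $(y,\beta)$, multiply \eqref{pathwise}, with $i=1$ and $\hg=\ha$, by the standard normal variable $G:=B_h/\sqrt h$ and take expectations. By It\^o's isometry and H\"older's inequality,
\[
\sqrt{2/\pi}=h^{-1/2}\,\dbE\Big[\int_0^h\beta^1_tdt\Big]-\dbE\big[G(D^\ha_1+\zeta_1)\big]\le h^{-1/6}I^{2/3}+C(I^{1/2}+I^{2/3}).
\]
Hence $I_*(\ha)\ge ch^{1/4}$. Letting $h\downarrow0$ settles the second inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CLM} Caruso, F., Lignola, M.B. and Morgan, J. (2020). Regularization and approximation methods in Stackelberg games and bilevel optimization. CSEF Working Paper 541.

\bibitem{CPT} Cvitani\'c, J., Possama\"i, D. and Touzi, N. (2018). Dynamic programming approach to principal-agent problems. {\it Finance Stoch.} 22, 1--37.

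\bibitem{DV} Davis, M.H.A. and Varaiya, P. (1973). Dynamic programming conditions for partially observable stochastic systems. {\it SIAM J. Control} 11, 226--261.

\bibitem{FRZ} Feinstein, Z., Rudloff, B. and Zhang, J. (2022). Dynamic set values for nonzero-sum games with multiple equilibriums. {\it Math. Oper. Res.} 47, 616--642.

\bibitem{Howard} Howard, R.A. (1960). {\it Dynamic Programming and Markov Processes.} MIT Press.

\bibitem{KL} Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. {\it Proc. 19th International Conference on Machine Learning}, 267--274.

\bibitem{KS} Karatzas, I. and Shreve, S.E. (1991). {\it Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.

\bibitem{KSS} Kerimkulov, B., \v{S}i\v{s}ka, D. and Szpruch, \L. (2020). Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. {\it SIAM J. Control Optim.} 58, 1314--1340.

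\bibitem{LZZ} Li, J., Zhang, J. and Zhu, Z. (2026). Stackelberg games with a robust leader. arXiv:2607.21890.

\bibitem{NI} Nikaid\^o, H. and Isoda, K. (1955). Note on non-cooperative convex games. {\it Pacific J. Math.} 5, 807--815.

\bibitem{QZ} Qiao, B. and Zhang, J. (2024). Set values of dynamic nonzero sum games and set valued Hamiltonians. arXiv:2408.09047.

\bibitem{Sannikov} Sannikov, Y. (2008). A continuous-time version of the principal-agent problem. {\it Rev. Econom. Stud.} 75, 957--984.

\bibitem{ZTY} Zhao, H., Tang, W. and Yao, D.D. (2023). Policy optimization for continuous reinforcement learning. arXiv:2305.18901.

\end{thebibliography}

\end{document}
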